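# B-CONCORD revisited - A short proof of high-dimensional strong selection consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized likelihoods make Bayesian selection of large sparse precision matrices computationally feasible. The B-CONCORD procedure of Jalali, Khare and Michailidis (2020) pairs one such likelihood with a spike-and-slab prior, and its main guarantee is that the posterior probability of the true sparsity pattern tends to one. The original proof treats underfitted, overfitted and non-nested patterns separately, using inverses of partitioned matrices. We show that a single elementary inequality handles all patterns at once. The assumptions and the constants in the prior are those of the original theorem, and the argument gives an explicit bound on the posterior probability of error. We also give a short proof of the convergence theorem for the refitted posterior, with a sharper rate.

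## 1 Introduction

The zeros of a precision matrix identify the pairs of variables with vanishing partial correlation. In high dimensions they are often located by regressing each variable on the others (Meinshausen and Bühlmann, 2006). The CONCORD objective of Khare et al. (2015) merges these regressions into one convex function. Jalali, Khare and Michailidis (2020), henceforth JKM, used it as a generalized likelihood under a spike-and-slab prior. Related Bayesian procedures appear in Samanta et al. (2022), Cao and Lee (2022) and Raha et al. (2026).

The main theorem of JKM (their Theorem 1) asserts *strong selection consistency*: the posterior concentrates on the true sparsity pattern. Its proof takes seven lemmas. Most of the work lies in the last three, which compare a pattern with the truth when it is smaller, larger or non-nested, the last case being split again by size. Selection theorems for other sparse posteriors also proceed in stages. Castillo et al. (2015) and Atchadé and Bhattacharyya (2019) first prove posterior contraction and then exclude supersets of the true model. Li and Lu (2026) combine bounds on the posterior dimension with separate comparisons for omitted and added coordinates.

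Our aim is to prove the theorem of JKM in one stage and without cases. The exponent in the posterior probability of a pattern is, up to sign, the minimum of a quadratic function over a coordinate subspace. We compare each minimum with the value of the quadratic *at the true parameter*, so two minima never have to be compared directly. This loses a factor $p^{O(d)}$, where $p$ is the dimension and $d$ the number of true edges. Under the assumptions of JKM, a single wrong edge already costs more than that. Schur complements, restricted estimators and contraction results are then unnecessary.

The comparison with the true parameter is borrowed from the "basic inequality" of penalized estimation; see Bühlmann and van de Geer (2011), Negahban et al. (2012) and, for $\ell_0$ penalties, Zhang and Zhang (2012). It requires a curvature bound and a gradient bound. Both have counterparts in JKM and in Atchadé and Bhattacharyya (2019), and both are proved below. The final summation over Hamming distances follows JKM. Our contribution is the observation that this comparison alone replaces the case analysis.

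Section 2 defines the posterior distributions, Section 3 states the assumptions and theorems, and Section 4 discusses the scope of the method. The proofs are in Appendices A and B. They use no result of JKM, and the only theorem they quote is Bernstein's inequality.

## 2 The B-CONCORD framework for precision matrix estimation

The data $\mathcal Y=(y_1,\dots,y_n)$ are i.i.d. centered vectors in $\mathbb R^p$, and $S=(s_{jk})=n^{-1}\sum_i y_iy_i'$. For a symmetric matrix $\Omega=(\omega_{jk})$ with positive diagonal, the CONCORD generalized likelihood is
$$
\exp\Big\{n\sum_{j}\log\omega_{jj}-\frac n2\operatorname{tr}(\Omega^2S)\Big\}.
$$

An *edge* is a pair $e=(j,k)$ with $j<k$, and a *sparsity pattern* $l$ is a set of edges. Write $\xi=(\omega_e)$ for the vector of off-diagonal entries, and $\mathcal M_l$ for the space of such vectors that vanish outside $l$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. Further, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

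The prior gives a pattern $l$ probability proportional to $\{q/(1-q)\}^{|l|}$ if $|l|\le\tau_n$, and zero otherwise. JKM call the patterns with $|l|\le\tau_n$ *realistic*. Given $l$, the entries $\xi_e$, $e\in l$, are independent $N(0,1/\lambda_e)$ variables, and the others vanish. Put $\Lambda=\operatorname{diag}(\lambda_e)$.

### 2.1 The posterior distribution on sparsity patterns

As in the theorem of JKM, the diagonal of $\Omega$ is held at an estimate $\hat\delta=(\hat\omega_{11},\dots,\hat\omega_{pp})$. For a vector $u$ indexed by edges, let $U$ be the symmetric matrix with zero diagonal and off-diagonal entries $u$. Define a symmetric matrix $\Phi$ and a vector $\hat a$ by
$$
(\Phi u)_{jk}=(US+SU)_{jk},\qquad \hat a_{jk}=s_{jk}(\hat\omega_{jj}+\hat\omega_{kk}).\tag{2.1}
$$
Then $u'\Phi u=\operatorname{tr}(USU)\ge0$, so $H=n\Phi+\Lambda$ is positive definite. Up to an additive constant, the exponents of the likelihood and the slab add up to $-Q(\xi)$, where
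$$
Q(\xi)=\tfrac12\xi'H\xi+n\hat a'\xi .
$$
A Gaussian integral over $\mathcal M_l$ gives the posterior studied by JKM (their equation (3.6)):
$$
\pi(l\mid\hat\delta,\mathcal Y)\ \propto\ \Big(\frac q{1-q}\Big)^{|l|}\Big(\frac{\det\Lambda_{ll}}{\det H_{ll}}\Big)^{1/2}\exp\Big\{\frac{n^2}2\,\hat a_l'(H_{ll})^{-1}\hat a_l\Big\},\qquad |l|\le\tau_n.\tag{2.2}
$$

For a fixed $\upsilon\in(0,1)$, let $\hat l_\upsilon$ be the set of edges whose inclusion probability under (2.2) exceeds $\upsilon$. This is the estimator analyzed in the proof of JKM, where the inclusion frequencies of the Gibbs sampler are identified with these probabilities. Finitely many posterior draws are covered in Remark 2.

### 2.2 Refitting the non-zero entries

To estimate the selected entries, JKM use the *refitted posterior*
$$
\pi_{\rm refitted}(\Omega\mid\mathcal Y)\ \propto\ \exp\Big\{n\operatorname{tr}\Omega-\frac n2\operatorname{tr}(\Omega^2S)\Big\}.\tag{2.3}
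$$
It is supported on the symmetric matrices with positive diagonal whose off-diagonal entries vanish outside $\hat l_\upsilon$. When (2.3) is not integrable, it may be replaced by any probability distribution.

## 3 High Dimensional Selection Consistency and Convergence Rates

Let $p=p_n\to\infty$ and $r=\sqrt{(\log p)/n}$. Under the true law $\mathbb P_0$, the covariance matrix is $\Sigma^0=(\Omega^0)^{-1}$. Denote by $\xi^0$ the off-diagonal part of $\Omega^0$, by $t$ its sparsity pattern, and by $d=|t|\ge1$ the number of true edges.

Following JKM, we suppose that the diagonal estimates are accurate: for a constant $C>0$,
$$
\max_j|\hat\omega_{jj}-\omega^0_{jj}|\le Cr\tag{3.1}
$$
with probability tending to one. JKM hold the slab precisions $\lambda_e$ fixed. We allow any deterministic values with
$$
n^{-1}\le\lambda_e\le n^{1/2},\tag{3.2}
$$
a range that eventually contains every fixed compact subinterval of $(0,\infty)$. The five assumptions below are those of JKM.

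**Assumption 1.** $(d+1)r\to0$.

**Assumption 2.** For a constant $c>0$ and all $\alpha\in\mathbb R^p$, $\ \mathbb E_0\exp(\alpha'y_1)\le\exp(c\|\alpha\|^2)$.

**Assumption 3** (Bounded eigenvalues). The spectrum of $\Omega^0$ lies in $[\varepsilon,1/\varepsilon]$ for a constant $\varepsilon\in(0,1]$.

By Lemma A.1, these three assumptions provide a constant $c_1>0$ such that
$$
\|S-\Sigma^0\|_{\max}\le c_1r,\qquad \max_{j\ne k}|(\Omega^0S)_{jk}|\le c_1r\tag{3.3}
$$
with probability tending to one. Fix any such $c_1$ and set, as JKM do,
$$
\tau_n=\frac{\varepsilon}{4c_1r},\qquad c_0=2c_1+\frac{5C}\varepsilon .
$$
By Assumption 1, the true pattern is realistic for large $n$.

**Assumption 4** (Signal strength). With $s_n=\min_{e\in t}|\xi^0_e|$, $\ (\tfrac12\log n+d\log p)/(ns_n^2)\to0$.

This assumption makes it costly to omit a true edge.

**Assumption 5** (Edge probability). $q=p^{-a_2d}$, where $a_2=16\max(1,c_0)^2/\varepsilon$.

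This assumption makes it costly to add a false edge. The condition $d\ge1$ is implicit in JKM, since for $d=0$ one would have $q=1$ and $s_n$ would be undefined.

**Theorem 1** (Strong selection consistency). *Under Assumptions 1–5 the following hold.*

1. *With $\mathbb P_0$-probability tending to one, $\pi(t\mid\hat\delta,\mathcal Y)\ge1-\sqrt q$. In particular, $\pi(t\mid\hat\delta,\mathcal Y)\to1$ in $\mathbb P_0$-probability.*
2. *For every $\upsilon\in(0,1)$, $\ \mathbb P_0(\hat l_\upsilon=t)\to1$.*

The second result concerns the magnitudes of the entries.

**Theorem 2** (Convergence rate of the refitted posterior). *Under Assumptions 1–5, there is a constant $K$ such that*
$$
\mathbb E_0\Big[\pi_{\rm refitted}\Big(\|\Omega-\Omega^0\|>K\sqrt{\tfrac{d\log p}n}\ \Big|\ \mathcal Y\Big)\Big]\to0 .
$$

**Remark 1.** Let $\nu_{\max}\ge1$ be the largest degree in the true graph. Theorem 2 of JKM additionally assumes $\nu_{\max}\sqrt d\,r\to0$. It gives the rate $\nu_{\max}\sqrt d\,r$ in the maximum norm and $\nu_{\max}^2\sqrt d\,r$ in the operator norm. Since $\|\cdot\|_{\max}\le\|\cdot\|$, the theorem above implies both statements and removes the dependence on $\nu_{\max}$.

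## 4 Discussion

The proof of Theorem 1 rests on inequality (A.3), which takes the place of Lemmas S5–S7 of JKM. It shows that each wrong edge, whether added or omitted, multiplies a bound on the posterior odds by the same small factor.

The argument does rely on the factor $d$ in the exponent of $q$, and on the matching factor in the signal strength condition. Both belong to the original theorem. We make no claim for milder priors such as $q=p^{-a}$ with $a$ fixed, for which the finer analyses cited in the introduction are designed. As in JKM, Theorem 1 is conditional on accurate estimates of the diagonal.

## Appendix A: Proof of Theorem 1

The first lemma is the standard concentration bound behind (3.3).

**Lemma A.1.** *There is a constant $c_*$ such that, with probability tending to one, $\|S-\Sigma^0\|_{\max}\le c_*r$ and $\|\Omega^0S-I\|_{\max}\le c_*r$.*

*Proof.* We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7–2.8). If $X_1,\dots,X_n$ are i.i.d. and $P(|X_1|>x)\le4\exp(-x/L)$ for all $x\ge0$, then
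$$
P(|\bar X-EX_1|>x)\le2\exp(-\kappa nx^2)\qquad(0\le x\le1),
$$
where $\kappa>0$ depends only on $L$.

Each entry of $S$ or $\Omega^0S$ is an average of variables $X_i=(v_1'y_i)(v_2'y_i)$ with $\|v_1\|,\|v_2\|\le1/\varepsilon$. By Assumption 2 and Chernoff's bound, each factor exceeds $\sqrt x$ in absolute value with probability at most $2\exp\{-\varepsilon^2x/(4c)\}$. So we may take $L=4c/\varepsilon^2$. With $c_*=2/\sqrt\kappa$ and $n$ large, a union bound over the $2p^2$ entries gives a failure probability of at most $4p^{-2}$. ∎

From now on we work on the event $\mathcal C_n$ where (3.1) and (3.3) hold, so that $\mathbb P_0(\mathcal C_n)\to1$. All inequalities are asserted for $n$ beyond a deterministic threshold that does not depend on the pattern $l$.

**Lemma A.2.** *On $\mathcal C_n$:*

(a) *$n\varepsilon\|u\|^2\le u'Hu\le(4n/\varepsilon)\|u\|^2$ whenever $u$ has at most $2\tau_n$ non-zero entries;*

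(b) *the gradient $g=\nabla Q(\xi^0)$ satisfies $\|g\|_{\max}\le c_0nr$.*

*Proof.* (a) If $v\in\mathbb R^p$ has at most $2\tau_n$ non-zero entries, then
$$
|v'(S-\Sigma^0)v|\le c_1r\|v\|_1^2\le2\tau_nc_1r\|v\|^2=\tfrac\varepsilon2\|v\|^2 .
$$
By Assumption 3 it follows that
$$
\tfrac\varepsilon2\|v\|^2\le v'Sv\le\tfrac3{2\varepsilon}\|v\|^2.\tag{A.1}
$$
Sum (A.1) over the columns of $U$. Since $\|U\|_F^2=2\|u\|^2$, we obtain $\varepsilon\|u\|^2\le u'\Phi u\le(3/\varepsilon)\|u\|^2$. The claim follows because $0<\lambda_e\le n/\varepsilon$.

(b) Put $\Delta_j=\hat\omega_{jj}-\omega_{jj}^0$. By (2.1),
$$
g_{jk}=n\big\{(\Omega^0S)_{jk}+(\Omega^0S)_{kj}\big\}+ns_{jk}(\Delta_j+\Delta_k)+\lambda_{jk}\omega^0_{jk}.
$$
We have $|s_{jk}|\le1/\varepsilon+c_1r\le2/\varepsilon$, $\ |\omega^0_{jk}|\le1/\varepsilon$ and $\lambda_{jk}\le\sqrt n\le Cnr$. The three terms are therefore bounded in absolute value by $2c_1nr$, $4Cnr/\varepsilon$ and $Cnr/\varepsilon$. ∎

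**Proof of Theorem 1.** Put $b=p^{a_2/16}$. Then $b\ge p$ and $q=b^{-16d}$, and Lemma A.2(b) gives $g_e^2/(n\varepsilon)\le\log b$ for every edge $e$.

The exponent in (2.2) equals $-\min_{\mathcal M_l}Q$. Hence the posterior probability of a realistic pattern $l$ is proportional to
$$
w(l)=\Big(\frac q{1-q}\Big)^{|l|}\Big(\frac{\det\Lambda_{ll}}{\det H_{ll}}\Big)^{1/2}\exp\Big\{Q(\xi^0)-\min_{\mathcal M_l}Q\Big\}.\tag{A.2}
$$

*The exponent.* For $l=t$ the exponent in (A.2) is non-negative, because $\xi^0\in\mathcal M_t$. For any realistic $l$ and any $\xi\in\mathcal M_l$, the vector $u=\xi-\xi^0$ is supported on $l\cup t$, a set of size at most $2\tau_n$. Moreover $|u_e|\ge s_n$ for $e\in t\setminus l$. Lemma A.2(a) and the inequality $|g_eu_e|\le n\varepsilon u_e^2/4+g_e^2/(n\varepsilon)$ give
$$
\begin{aligned}
Q(\xi)-Q(\xi^0)=\tfrac12u'Hu+g'u&\ \ge\ \frac{n\varepsilon}4\|u\|^2-|l\cup t|\log b\\
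&\ \ge\ |t\setminus l|\log\frac n{q^2}-|l\cup t|\log b .
\end{aligned}\tag{A.3}
$$
The last step uses $n\varepsilon s_n^2/4\ge\log n+2a_2d\log p=\log(n/q^2)$, which holds by Assumption 4.

*The odds.* Let $z_e=\frac q{1-q}\sqrt{\lambda_e/(n\varepsilon)}$, so that $q/n\le z_e\le q$ by (3.2). Lemma A.2(a) gives $\det H_{ll}\ge(n\varepsilon)^{|l|}$ and $\det H_{tt}\le(4n/\varepsilon)^d$. Therefore
$$
w(l)\le b^{|l\cup t|}\Big(\frac{q^2}n\Big)^{|t\setminus l|}\prod_{e\in l}z_e,
\qquad
w(t)\ge\Big(\frac\varepsilon2\Big)^d\prod_{e\in t}z_e\ge b^{-d}\prod_{e\in t}z_e .
$$
If $l$ and $t$ differ in $h=|l\,\triangle\,t|\ge1$ edges, then $|l\cup t|\le d+h$, and
$$
\frac{w(l)}{w(t)}\ \le\ b^{2d+h}\prod_{e\in l\setminus t}z_e\prod_{e\in t\setminus l}\frac{q^2}{nz_e}\ \le\ b^{2d+h}q^h\ \le\ (b^{3d}q)^h .
$$

*The sum.* A pattern is determined by its symmetric difference with $t$. By the binomial theorem and $\binom p2\le b^{2d}$,
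$$
\frac1{\pi(t\mid\hat\delta,\mathcal Y)}=\sum_{|l|\le\tau_n}\frac{w(l)}{w(t)}\le(1+b^{3d}q)^{\binom p2}\le\exp(b^{5d}q)=\exp(q^{11/16}).
$$
Thus $\pi(t\mid\hat\delta,\mathcal Y)\ge1-q^{11/16}\ge1-\sqrt q$ on $\mathcal C_n$. Since $q\le p^{-16}\to0$, part 1 is proved.

Whenever $\pi(t\mid\hat\delta,\mathcal Y)>\max(\upsilon,1-\upsilon)$, every edge of $t$ has inclusion probability above $\upsilon$, and every other edge has inclusion probability below $\upsilon$. Then $\hat l_\upsilon=t$, which proves part 2. ∎

**Remark 2.** Part 2 also holds for inclusion frequencies computed from any finite number of possibly dependent draws, each with law (2.2). On $\mathcal C_n$, the fraction of draws different from $t$ has conditional mean at most $\sqrt q$. Thresholding returns $t$ unless this fraction reaches $\min(\upsilon,1-\upsilon)$. By Markov's inequality, that has conditional probability at most $\sqrt q/\min(\upsilon,1-\upsilon)$.

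## Appendix B: Proof of Theorem 2

Put $R=\Omega^0S-I$. By Theorem 1 and Lemma A.1, it suffices to work on the part of $\mathcal C_n$ where $\hat l_\upsilon=t$ and $\|R\|_{\max}\le c_*r$.

Let $\mathbb V$ be the linear space of symmetric matrices whose off-diagonal entries vanish outside $t$. In terms of $V=\Omega-\Omega^0\in\mathbb V$, the density (2.3) is proportional to
$$
\exp\Big\{-\frac n2\operatorname{tr}(VSV)-n\operatorname{tr}(VR)\Big\},\tag{B.1}
$$
restricted to the set where $\Omega^0+V$ has positive diagonal. Each column of $V$ has at most $d+1\le2\tau_n$ non-zero entries, so (A.1) gives $\operatorname{tr}(VSV)\ge\frac\varepsilon2\|V\|_F^2$. Without the restriction, (B.1) therefore defines a Gaussian law $\Gamma$ on $\mathbb V$, under which each entry has variance at most $2/(n\varepsilon)$. Let $M$ be its mean.

Every matrix in $\mathbb V$ is block diagonal along the connected components of the true graph, and each block has at most $3d+1\le4d$ non-zero entries. The exponent in (B.1) is a sum over blocks and is maximized at $M$. Comparing a block $M_B$ of $M$, padded with zeros, with the zero matrix gives
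$$
\frac\varepsilon4\|M_B\|_F^2\le\frac12\operatorname{tr}(M_BSM_B)\le|\operatorname{tr}(M_BR)|\le2\sqrt d\,c_*r\,\|M_B\|_F .
$$
Hence $\|M\|\le\max_B\|M_B\|_F\le8c_*\sqrt d\,r/\varepsilon$.

The block structure also gives $\|V-M\|\le2\sqrt d\,\|V-M\|_{\max}$. By the Gaussian tail bound,
$$
\Gamma\big(\|V-M\|_{\max}>4r/\sqrt\varepsilon\big)\le2p^2\exp(-4nr^2)=2p^{-2}.
$$
With $K=8(c_*+1)/\varepsilon$, the ball $A=\{V\in\mathbb V:\|V\|\le K\sqrt d\,r\}$ thus has $\Gamma(A)\ge1-2p^{-2}$.

By Assumption 1, $K\sqrt d\,r<\varepsilon$ for large $n$. Then $\Omega^0+V$ is positive definite for every $V\in A$, so restricting $\Gamma$ to positive diagonals can only increase the probability of $A$. The refitted posterior therefore gives $A$ probability at least $1-2p^{-2}$, on an event whose $\mathbb P_0$-probability tends to one. ∎
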